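# Approximation Thresholds for Clique Pricing with Triangle and Monotonicity Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study revenue-maximizing entry-exit tolls on a highway, subject to the triangle and monotonicity inequalities that prevent users from saving money by splitting or extending a ticket. When every commodity has a fixed trip, the complexity is decided by the ratio of the largest to the smallest reservation price. Up to ratio 2, a compact linear program solves the problem. For every bound above 2, there is no polynomial-time approximation scheme unless P = NP. This contrasts with additive tolls, for which a scheme is known. We also give a scheme for arbitrary reservation prices when each toll must be at least a fixed fraction of the sum of its segment tolls. It allows route choice, provided that the usable arcs of each commodity have the same direction and share a node.

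**Keywords.** Network pricing, highway problem, hardness of approximation, approximation scheme, integrality gap.

## 1 Introduction

A highway can be priced in two ways. The authority may price each segment and charge the sum, or it may publish one toll for every entry-exit pair. Both fit the bilevel view of network pricing introduced by Labbé et al. [16]. With fixed trips, the first is the 'highway problem' of Guruswami et al. [13]. It is strongly NP-hard (Elbassioni et al. [10]) and has a polynomial-time approximation scheme, or PTAS (Grandoni and Rothvoss [12]).

The second is the Clique Pricing Problem of Heilporn et al. [14, 15], who showed it to be NP-hard when users choose their routes, and developed valid inequalities for it. For road applications, they require the tolls to satisfy triangle and monotonicity inequalities. In the experiments of [14], the cuts leave average root gaps below 4% without these requirements, and of roughly 4% to 16% with them. This raises a question. Can better cuts close the gap, or do the two requirements create a difficulty of their own?

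In the present paper, we show that they do, and identify its source. First, we remove route choice, so that the unconstrained problem becomes trivial. The constrained problem is then polynomial if reservation prices differ by a factor of at most 2. For every larger factor it is NP-hard to approximate within some constant. Second, we trace the difficulty to large discounts on through trips. Under any fixed bound on the discount there is a PTAS, even if each commodity chooses among several overlapping arcs. The case of no discount and fixed trips is the theorem of [12].

The closest earlier work we know of is that of Fiat and Wingarten [11] on 'multi envy-free' pricing, where no buyer prefers a union of other buyers' bundles. They prove APX-hardness for general bundles, and give an approximation scheme for highways with bounded capacities. In public transport, the two requirements are called the no-stopover and no-elongation properties (see Schöbel and Urban [21]). Our scheme builds on the dissection of [12], on the separation of price scales used by Chawla et al. [6], and on a price-reduction argument usually credited to Nisan (see [5]). Our hardness proof uses the monotone expanders of Bourgain and Yehudayoff [4].

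The paper is organized as follows. Section 2 formulates the problem and states the results. Section 3 establishes the threshold for fixed trips, and Section 4 presents the approximation scheme. Section 5 draws the consequences for linear relaxations. The proof of one auxiliary proposition is deferred to the appendix.

## 2 Mathematical formulation and main results

Consider one direction of a highway with nodes $1,\dots,n$. An arc $a=(i,j)\in\mathcal A$, with $i<j$, is identified with the interval $[i,j]$ and carries a toll $t_a\ge0$. The arcs $(i,i+1)$ are called *segments*.

Commodity $k\in\mathcal K$ has a demand $\eta^k>0$, a nonempty set $\mathcal A^k$ of usable arcs, and a positive integer reservation price $r^k_a$ for each $a\in\mathcal A^k$. In the notation of [14], $r_a^k=u^k-c_a^k$. The commodity takes a usable arc that maximizes $r_a^k-t_a$ if this maximum is nonnegative, and its toll-free path otherwise. Ties favour the authority. With $p^k(t)$ the toll that it pays, the problem is

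$$\mathcal{CP}^*:\qquad \max_{t\ge0}\ Z(t)=\sum_{k\in\mathcal K}\eta^kp^k(t)$$

subject to:

$$t_{il}\le t_{ij}+t_{jl}\qquad\forall\, i<j<l \tag{1}$$

$$t_a\le t_b\qquad\forall\, a\subseteq b. \tag{2}$$

The model of [14] contains both directions. Its triangle inequalities with a U-turn follow from monotonicity, so the directions separate when each commodity uses only one of them.

A commodity has a *fixed trip* if $|\mathcal A^k|=1$. It is *anchored* if some node, its anchor, lies in all its usable arcs. This holds whenever every entry it might use precedes every exit it might use.

By (1), a through trip costs at most the sum of its segment tolls. For a rational $\lambda\ge1$, we introduce the problem $\mathcal{CP}^*_\lambda$, which limits this discount by the further constraints

$$\sum_{l=i}^{j-1}t_{l,l+1}\le\lambda\,t_{ij}\qquad\forall\, i<j. \tag{3}$$

For $\lambda=1$, the feasible tolls are the additive ones. We write $Z_{opt}$ for the optimal value of the problem under discussion.

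**THEOREM 1** *Consider $\mathcal{CP}^*$ with fixed trips, where the largest reservation price is at most $\rho$ times the smallest.*

*(i) If $\rho\le2$, the problem is solved by a linear program of polynomial size.*

*(ii) For every $\rho>2$ there is $\delta>0$ such that, given an instance and a number $V$, it is NP-hard to distinguish $Z_{opt}\ge V$ from $Z_{opt}\le(1-\delta)V$. This holds with unit demands and with reservation prices bounded by a constant depending on $\rho$.*

**THEOREM 2** *For every fixed rational $\lambda\ge1$, the problem $\mathcal{CP}^*_\lambda$ with anchored commodities has a PTAS.*

Both proofs construct tolls from covers. Call a nonnegative function on intervals *consistent* if it satisfies (1) and (2). A *ticket* is an interval with a nonnegative price. A *cover* of an interval is a finite set of tickets whose union contains it.

**LEMMA 1**

*(i) If $t$ is consistent and $a\subseteq b_1\cup\dots\cup b_s$, then $t_a\le t_{b_1}+\dots+t_{b_s}$.*

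*(ii) For any family of tickets, the cost of a cheapest cover is consistent (the value $+\infty$ being allowed).*

*(iii) Consistency is preserved by sums, by maxima, and by taking the minimum with a nonnegative constant.*

**Proof** For (i), cut $a$ into consecutive pieces that lie in distinct $b_i$, and apply (1) and (2). For (ii), a cover of an interval covers its subintervals, and covers of two adjacent intervals combine into a cover of their union. Part (iii) is immediate. □

## 3 The threshold for fixed trips

### 3.1 An exact formulation for ratios up to 2

**Proof of Theorem 1(i)** Let $v_1<\dots<v_s\le2v_1$ be the distinct reservation prices. Let $a(k)$ be the trip of commodity $k$ and $r^k$ its reservation price.

Given feasible tolls, truncate each at $v_s$ and round it up to the nearest $v_l$. This preserves (2) and decreases no payment. Moreover, any tolls in $[v_1,2v_1]$ satisfy (1). It therefore suffices to optimize over monotone tolls with values in $\{v_1,\dots,v_s\}$.

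Let $z_{a,l}$ indicate that $t_a\ge v_l$. The problem becomes

$$\max\ \sum_{k\in\mathcal K}\eta^k\sum_{l:\,v_l\le r^k}v_l\,(z_{a(k),l}-z_{a(k),l+1})$$

subject to $1=z_{a,1}\ge\dots\ge z_{a,s+1}=0$ for all $a$, and $z_{a,l}\le z_{b,l}$ for all $a\subseteq b$ and all $l$. This is a closure problem (Picard [19]). Each inequality compares two variables, so the matrix is totally unimodular and integrality can be dropped. □

### 3.2 Ordered constraint systems

Trips that do not contain one another have their entries and their exits in the same order. We therefore need a hard problem in which all connections preserve order.

An *ordered system* consists of linearly ordered Boolean variables and of constraints arranged in lists. All constraints of a list have the same number $q\le6$ of positions. Each position holds a variable, and each constraint has its own predicate on $\{0,1\}^q$. Along a list, the variable in any given position strictly increases.

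**PROPOSITION 1** *There are constants $\kappa$ and $\delta_1>0$ such that, for ordered systems with at most $\kappa$ lists, it is NP-hard to distinguish satisfiable systems from those in which every assignment violates at least a fraction $\delta_1$ of the constraints.*

This proposition serves only as a tool. We know of no published statement of it, so the appendix gives a full proof. Expanders with this kind of layout were studied by Dujmović et al. [8]. Bonnet et al. [3] obtained hardness of approximation for the larger family of graphs of bounded twin-width, which does not supply the order needed here.

Take an ordered system with at most $\kappa$ lists, $M$ constraints and $N$ variables. After deleting unused variables, $N\le6M$. Form a multigraph $G$ as follows:

- Each variable $y$ gives two adjacent vertices $(y,0)$ and $(y,1)$.
- Each constraint $c$ gives a clique, with one vertex $(c,\beta)$ for every string $\beta$ that it accepts.
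- If $y$ is in position $i$ of $c$, then $(c,\beta)$ is joined to $(y,1-\beta_i)$.

Let $\alpha$ denote the maximum size of an independent set.

**LEMMA 2** *If the system is satisfiable, then $\alpha(G)=N+M$. If every assignment violates at least $\delta_1M$ constraints, then $\alpha(G)\le N+M-\delta_1M/(6\kappa)$.*

**Proof** The vertices are partitioned into $N+M$ cliques, and a satisfying assignment gives an independent set that meets them all.

Conversely, let an independent set miss $x$ of these cliques. Read an assignment from its vertices $(y,b)$, and set the missed variables arbitrarily. A constraint is satisfied if neither its clique nor any of its variables is missed. Each variable occurs in at most $6\kappa$ constraints, so at most $6\kappa x$ constraints are violated. □

Group the vertices into classes $V_1,\dots,V_s$. There is one class for the vertices $(y,0)$, one for the vertices $(y,1)$, and one for each pair formed by a list and a string $\beta$. Each class inherits the order of the variables or of its list.

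The edges then split into matchings $E_f$, each joining two distinct classes. There is one between the two variable classes, one between any two classes of the same list, and one for each list, string and position. Each matching is *increasing*: its edges have the same order at both ends. The numbers of classes and matchings are bounded by absolute constants, and $G$ has size $O(M)$.

### 3.3 The reduction

**Nodes and links.** Each vertex $v$ gives two nodes and a *link* $v^-\to v^+$. Suppose that $E_f$ joins $V_g$ to $V_{g+d}$, with $d\ge1$. Each edge $e=vw$ of $E_f$, with $v\in V_g$, gives a path of $4d$ links

$$v^+\to e^1\to\dots\to e^{4d-1}\to w^-.$$

The nodes fall into ordered *blocks* $V_g^-$, $V_g^+$ and $E_f^i=\{e^i:e\in E_f\}$. Let $B$ be an absolute constant bounding the number of blocks.

Assign location $8g$ to $V_g^-$ and location $8g+3/2$ to $V_g^+$. Space the blocks $E_f^i$ evenly between $V_g^+$ and $V_{g+d}^-$, which gives steps of $2-3/(8d)$. Perturb the locations so that they are distinct, while every link still advances by a distance strictly between 1 and 2. The highway lists the blocks by location, and the nodes of each block in their own order.

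Every link is now an arc. Two consecutive links $(i,j)$ and $(j,l)$ form a *pair*, which we identify with the arc $(i,l)$. The layout has three properties.

(P1) The links between two given blocks form an increasing matching.

(P2) Given blocks $X$ and $X'$, at most one block $Y$ both receives a link from $X$ and sends a link to $X'$.

(P3) No link contains a pair.

Property (P1) is inherited from $G$. For (P2), the block $X$ determines $Y$ unless $X=V_g^+$. In that case $Y=E_f^1$ and $X'=E_f^2$ for some $f$, so $X'$ determines $Y$. For (P3), a pair advances by more than 2 and a link by less than 2.

**Commodities.** Let $\operatorname{sp}(a)$, the *span* of $a$, be the number of its segments that join different blocks. Fix an integer $Q\ge B\max\{1,1/(\rho-2)\}$. Create one commodity with fixed trip $a$ for every link and every pair:

| trip $a$ | reservation price $r_a$ | demand |
|---|---|---|
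| link | $Q+\operatorname{sp}(a)$ | $1/r_a$ |
| pair | $2Q+\operatorname{sp}(a)+1$ | $1$ |

All reservation prices lie between $Q$ and $2Q+B\le\min\{3,\rho\}\,Q$.

Let $R_0$ be the sum of the reservation prices of the pairs. Let $G^*$ be the graph whose vertices are the links and whose edges are the pairs.

**PROPOSITION 2** *For this instance, $Z_{opt}=R_0+\alpha(G^*)$.*

**Proof** Let $t$ be feasible, and let $S$ be the set of links with $t_a\le r_a$. Each link in $S$ earns at most 1, and the other links earn nothing. If both links of a pair $a$ are in $S$, then (1) gives $t_a\le2Q+\operatorname{sp}(a)=r_a-1$. With $e(S)$ the number of such pairs,

$$Z(t)\le R_0+|S|-e(S)\le R_0+\alpha(G^*).$$

The last inequality holds because deleting one link of each such pair leaves an independent set.

Conversely, let $S$ be a maximum independent set of $G^*$. Take as tickets all pairs and all links in $S$, each at its reservation price. Let $t_a$ be the minimum of $3Q$ and the cost of a cheapest cover of $a$. These tolls are feasible by Lemma 1. We show that every cover of a ticket $a$ costs at least $r_a$. This gives $t_a=r_a$ for all tickets, and hence $Z(t)\ge R_0+|S|$.

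The spans in a cover of $a$ add up to at least $\operatorname{sp}(a)$. This settles the case where $a$ is a link.

Now let $a$ be the pair formed by $(i,j)$ and $(j,l)$. A cover that includes a pair, or at least three links, costs at least $2Q+1+\operatorname{sp}(a)$. By (P3), one link does not suffice. A cover cheaper than $r_a$ must therefore consist of two links $(i',j')$ and $(j'',l')$ whose spans add up to exactly $\operatorname{sp}(a)$.

It follows that $i'$ lies in the block of $i$, that $l'$ lies in the block of $l$, and that $j'$ and $j''$ lie in a common block. By (P2), this is the block of $j$. As the two links cover $a$,

$$i'\le i,\qquad j''\le j',\qquad l'\ge l.$$

By (P1), the first inequality gives $j'\le j$ and the third gives $j''\ge j$. Hence $j'=j''=j$, and the two links are $(i,j)$ and $(j,l)$. Both would belong to $S$, which contradicts its independence. □

**Proof of Theorem 1(ii)** The graph $G^*$ arises from $G$ by subdividing each edge an even, bounded number of times. Subdividing an edge twice raises $\alpha$ by exactly one (Poljak [20]). Proposition 2 thus gives $Z_{opt}=R_1+\alpha(G)$, where $R_1$ is computable in polynomial time and is $O(M)$ for fixed $\rho$.

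Set $V=R_1+N+M=O(M)$. By Lemma 2, the two cases of Proposition 1 give $Z_{opt}=V$ and $Z_{opt}\le V-\delta_1M/(6\kappa)$, respectively. This is a constant relative gap.

Finally, multiply all demands by the constant $(Q+B)!$, which makes them integral, and split each commodity into copies of unit demand. □

## 4 An approximation scheme for bounded discounts

Throughout this section, $\lambda$ is fixed and all commodities are anchored. Let $R$ be the largest reservation price, and let $\varepsilon\le1/20$ be the inverse of an integer.

**LEMMA 3** *Consistent tolls satisfy (3) if and only if there are coordinates $\pi_1\le\dots\le\pi_n$ such that*

$$\pi_j-\pi_i\le t_{ij}\le\lambda(\pi_j-\pi_i)\qquad\forall\, i<j. \tag{4}$$

*Any such tolls can be replaced, without changing any payment, by consistent tolls that satisfy (4) with $\pi_n-\pi_1\le n(R+1)$.*

**Proof** Given (3), set $\pi_{l+1}-\pi_l=t_{l,l+1}/\lambda$. The lower bound in (4) is then (3), and the upper bound follows from (1). Given (4), the left-hand side of (3) is at most $\lambda(\pi_j-\pi_i)\le\lambda t_{ij}$.

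Call a segment heavy if $\pi_{l+1}-\pi_l>R+1$. Shorten each heavy segment to $R+1$. Charge each arc $R+1$ per heavy segment, plus the old tolls of its maximal pieces without heavy segments. The new tolls are a sum of consistent functions and satisfy (4). Arcs that contain a heavy segment remain unaffordable, and the other tolls are unchanged. □

### 4.1 Plans

Set

$$g=\lceil\lambda/\varepsilon^3\rceil,\qquad\gamma=g^{1/\varepsilon},\qquad\sigma=\varepsilon^3/(\lambda n).$$

Let $h$ be the least integer with $\sigma\gamma^{h-2}\ge n(R+1)/\varepsilon$, and let $P=(h+1)/\varepsilon^2$. Thus $\gamma$ is a constant, while $h$ and $P$ are $O(\log(nR))$.

For a *scale* $s\in\{0,\dots,1/\varepsilon-1\}$, put $L_\ell=\sigma g^{-s}\gamma^\ell$. A *cell* of level $\ell\in\{0,\dots,h\}$ is an interval $[qL_\ell,(q+1)L_\ell)\subseteq[0,L_h)$ with $q$ integer. A cell of positive level has $\gamma$ *children* of the level below, numbered $0,\dots,\gamma-1$. Their endpoints are its *portals*, numbered $0,\dots,\gamma$. When a cell is priced or covered, we mean its closure.

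A *plan* consists of a scale, of coordinates $\pi_1\le\dots\le\pi_n$ in $[0,L_h)$ that are multiples of $L_0$, and of a table $T_C$ for every *occupied* cell. A cell is occupied if it has positive level and contains a coordinate. For a cell $C$ of level $\ell$, the table prices every interval $I$ between two portals of $C$, subject to three conditions:

(T1) $T_C$ is consistent, and $|I|\le T_C(I)\le\lambda|I|$.

(T2) The entries of $T_C$ are multiples of $L_{\ell-1}/P$.

(T3) $T_C(C')\le T_{C'}(C')$ for every occupied child $C'$ of $C$.

All table entries serve as tickets. The toll $t_{ij}$ of the plan is the cost of a cheapest cover of $[\pi_i,\pi_j]$, and is zero if $\pi_i=\pi_j$.

A single table gives estimates of these tolls. Fix an occupied cell $C$ of level $\ell$. Let $c(i)$ be the number of the child containing $\pi_i$, with $c(i)=-1$ to the left of $C$ and $c(i)=\gamma$ to its right. An arc is *inside* $C$ if both its coordinates are in $C$. For $a=(i,j)$, define

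$$\overline t^{\,C}_a=\begin{cases}T_C(c(i),c(j)+1)&\text{if $a$ is inside $C$,}\\+\infty&\text{otherwise,}\end{cases}$$

$$\underline t^{C}_a=\begin{cases}\min\{L_\ell,\ T_C(c(i)+1,c(j))\}&\text{if }c(i)+1<c(j),\\0&\text{otherwise.}\end{cases}$$

**LEMMA 4** *The tolls of a plan are feasible for $\mathcal{CP}^*_\lambda$, and $\underline t^C_a\le t_a\le\overline t^{\,C}_a$ for every arc $a$ and occupied cell $C$.*

**Proof** Consistency follows from Lemma 1. Every ticket costs at least its length, which gives the lower bound in (4). The unoccupied children of occupied cells partition $[0,L_h)$, and each coordinate is the left endpoint of one of them. Covering by these children gives the upper bound in (4).

The inequality $t_a\le\overline t^{\,C}_a$ comes from a cover by one ticket. For the lower estimate, it suffices to show that every cover of a portal interval $I$ of $C$ costs at least $\min\{L_\ell,T_C(I)\}$. Discard the tickets that overlap $I$ in zero length. A ticket from a cell of level above $\ell$ costs at least $L_\ell$. We may therefore assume that all tickets come from $C$ and its descendants.

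We show by induction on $\ell$ that such a cover costs at least $T_C(I)$. Consider a child $C'\subseteq I$ that lies in none of the chosen tickets of $C$. It must be occupied, and covered by tickets of $C'$ and its descendants. By induction and (T3), these cost at least $T_{C'}(C')\ge T_C(C')$. Replace them by the ticket $C'$ of $C$. After all replacements, $I$ is covered by tickets of $C$, and Lemma 1(i) applies. □

### 4.2 Credits

The estimates allow a cell to certify a payment. For a commodity $k$ and an occupied cell $C$ of level $\ell$, let

$$U=\max_{a\in\mathcal A^k}\big(r^k_a-\overline t^{\,C}_a\big),\qquad q=\min\big\{\underline t^C_b:\ b\in\mathcal A^k,\ r^k_b-\underline t^C_b\ge U\big\}. \tag{5}$$

The *credit* of $k$ in $C$ is $q$ if $U>0$ and $q\ge L_{\ell-1}/\varepsilon$, and is zero otherwise. The *value* of a plan is the sum of all credits, weighted by the demands.

**LEMMA 5** *The value of a plan with tolls $t$ is at most $(1+2\varepsilon)Z(t)$.*

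**Proof** Suppose that $k$ has a positive credit $q$ in $C$. By Lemma 4, it takes an arc $b$ with $r_b^k-t_b\ge U>0$. This arc takes part in the minimum in (5), so $p^k(t)=t_b\ge\underline t_b^C\ge q$.

Some usable arc is inside $C$, so $C$ contains the coordinate of the anchor. Hence $k$ has at most one positive credit per level. Let $\ell$ be the highest level with a positive credit $q$. The lower credits total at most

$$L_{\ell-1}+L_{\ell-2}+\dots\le2L_{\ell-1}\le2\varepsilon q.$$

All credits of $k$ thus total at most $(1+2\varepsilon)p^k(t)$. □

**LEMMA 6** *Some plan has value at least $(1-10\varepsilon)Z_{opt}$.*

**Proof** Let $t^*$ be any feasible tolls. By Lemma 3, we may assume that their coordinates satisfy $\pi^*_1=0$ and $\pi_n^*\le n(R+1)$. Draw the scale $s$ uniformly, and then draw $\xi$ uniformly from $[0,L_{h-1})$. Put

$$\hat t=(1-\varepsilon)t^*,\qquad\hat\pi_i=(1-\varepsilon)\pi_i^*+\xi.$$

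Since $L_{h-1}\ge n(R+1)/\varepsilon$, all $\hat\pi_i$ lie in $[0,L_h)$. The coordinates of the plan are the $\hat\pi_i$, rounded down to multiples of $L_0$. Rounding moves no node to another cell.

*Extension to the line.* For a real interval $I$, let $\tau(I)$ be the cost of a cheapest cover by two kinds of tickets: the intervals $[\hat\pi_i,\hat\pi_j]$ at price $\hat t_{ij}$, and arbitrary intervals at $\lambda$ times their length. Then $\tau$ is consistent and $|I|\le\tau(I)\le\lambda|I|$.

Moreover, $\tau([\hat\pi_i,\hat\pi_j])=\hat t_{ij}$. Indeed, in any cover, a segment that lies in no ticket of the first kind costs at least $\lambda$ times its length. By (4), this is at least its toll under $\hat t$, so Lemma 1(i) applies.

*Tables.* For $1\le\ell\le h+1$, the function

$$\tau_\ell(I)=\max\{|I|,\ (1-\ell/P)\,\tau(I)\}$$

is consistent. Let $C$ be an occupied cell of level $\ell$. Price each of its portal intervals $I$ at $\tau_\ell(I)$, rounded down to a multiple of $L_{\ell-1}/P$. Let $T_C$ be the resulting cheapest-cover cost.

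A rounded price is at least $|I|$, which is itself such a multiple. Rounding loses at most $L_{\ell-1}/P\le\tau(I)/P$. Each rounded price is therefore at least $\tau_{\ell+1}(I)$, and Lemma 1 gives

$$(1-\varepsilon^2)\,\tau\le\tau_{\ell+1}\le T_C\le\tau_\ell\le\tau. \tag{6}$$

Conditions (T1) and (T2) follow. So does (T3), because $T_C(C')\le\tau_\ell(C')\le T_{C'}(C')$.

*Good commodities.* Let commodity $k$ take arc $a$ under $t^*$ and pay $p\ge\varepsilon/n$. Call it *good* if there is a level $\ell\in\{1,\dots,h-1\}$ with

$$\lambda L_{\ell-1}\le\varepsilon^2p,\qquad p\le\varepsilon L_\ell, \tag{7}$$

such that the coordinate $\hat\pi$ of its anchor is at distance more than $p$ from both ends of its cell $C$ of level $\ell$.

We have $L_0\le\varepsilon^2p/\lambda$ and $L_{h-1}\ge p/\varepsilon$. So a level satisfying (7) exists unless some $L_\ell$ lies strictly between $\varepsilon^2p/\lambda$ and $p/\varepsilon$. The ratio of these two numbers is at most $g$, so this happens for at most one scale. Given such a level, the distance condition fails with probability at most $2p/L_\ell\le2\varepsilon$. Hence $k$ is good with probability at least $1-3\varepsilon$.

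*The credit of a good commodity.* The arc $a$ contains the anchor and has length at most $p$, so it is inside $C$. By (6) and (7),

$$\overline t^{\,C}_a\le\hat t_a+2\lambda L_{\ell-1}\le(1-\varepsilon+2\varepsilon^2)p.$$

Therefore

$$U\ge(r_a^k-p)+(\varepsilon-2\varepsilon^2)p>0. \tag{8}$$

We claim that $\underline t^C_b\ge(1-6\varepsilon)p$ for every arc $b$ in the minimum in (5). This is clear if $\underline t_b^C=L_\ell$, so assume otherwise.

If $b$ is not inside $C$, it extends from the anchor to an end of $C$. The portal interval that defines $\underline t^C_b$ then has length at least $p-L_{\ell-1}\ge(1-\varepsilon^2)p$, and (T1) gives the claim.

If $b$ is inside $C$, then (6) and (7) give

$$\underline t_b^C\ge(1-\varepsilon^2)(\hat t_b-2\lambda L_{\ell-1})\ge(1-\varepsilon-\varepsilon^2)t_b^*-2\varepsilon^2p. \tag{9}$$

Since $k$ chooses $a$ under $t^*$, we have $r_b^k-t_b^*\le r_a^k-p$. Consequently

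$$U\le r_b^k-\underline t_b^C\le(r_a^k-p)+(\varepsilon+\varepsilon^2)t_b^*+2\varepsilon^2p.$$

Comparison with (8) yields $t_b^*\ge(1-4\varepsilon)p/(1+\varepsilon)\ge(1-5\varepsilon)p$. Substituting in (9) proves the claim.

As $(1-6\varepsilon)p\ge\varepsilon p\ge L_{\ell-1}/\varepsilon$, the credit of $k$ in $C$ is at least $(1-6\varepsilon)p$.

*Summation.* Under the feasible tolls $t_{ij}=(j-i)/n$, every commodity pays at least $1/n$. Payments below $\varepsilon/n$ thus contribute at most $\varepsilon Z_{opt}$ to $Z(t^*)$. The expected value of the plan is therefore at least

$$(1-3\varepsilon)(1-6\varepsilon)\big(Z(t^*)-\varepsilon Z_{opt}\big).$$

There are finitely many plans and $t^*$ was arbitrary, so the result follows. □

### 4.3 The algorithm

**Proof of Theorem 2** We find a plan of maximum value by dynamic programming, for each scale in turn.

A *state* describes an occupied cell $C$ by its level, the run of consecutive nodes that it contains, and the entry $T_C(C)$. A *transition* chooses three things:

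- a split of the run among the $\gamma$ children;
- a table that satisfies (T1) and (T2) and has the prescribed entry;
- for each occupied child $C'$, an entry $T_{C'}(C')$ that satisfies (T3).

These choices determine every index $c(i)$, and hence every credit in $C$. The value of a state is the maximum, over its transitions, of the weighted credits in $C$ plus the values of the states of the occupied children. States that cannot be completed are discarded. The best plan corresponds to the best state of level $h$ that contains all nodes.

A table entry takes at most $\lambda\gamma P+1$ values. There are thus $(nP)^{O(\gamma^2)}$ states and transitions, which is polynomial in the input size. A plan has at most $nh$ occupied cells, so its tolls can be computed by shortest paths in polynomial time.

By Lemmas 4, 5 and 6, these tolls are feasible and earn at least

$$\frac{1-10\varepsilon}{1+2\varepsilon}\,Z_{opt}\ge(1-12\varepsilon)Z_{opt}.\qquad\square$$

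The dependence on $\lambda$ cannot be made polynomial unless P = NP. The optimal tolls built in Proposition 2 lie in $[Q,3Q]$, so they satisfy (3) with $\lambda=3n$. Theorem 1(ii) therefore holds for $\mathcal{CP}^*_{3n}$ as well.

## 5 Assessing linear relaxations

We return to the question raised in the introduction.

**PROPOSITION 3** *Assume P ≠ NP, and let $\rho>2$ and $\delta$ be as in Theorem 1(ii). Every polynomial-time computable upper bound on the value of $\mathcal{CP}^*$ is at least $(1+\delta)Z_{opt}$ on some instance with fixed trips and price ratio at most $\rho$.*

**Proof** Otherwise the bound would be below $V$ whenever $Z_{opt}\le(1-\delta)V$, and at least $V$ whenever $Z_{opt}\ge V$. □

This applies to the linear relaxation of [14], strengthened by its SSP and SPUB inequalities and by any further polynomially separable family. With bounded discounts the situation is reversed.

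**PROPOSITION 4** *Fix $\lambda\ge1$ and $\varepsilon'>0$. For $\mathcal{CP}^*_\lambda$ with anchored commodities, one can construct in polynomial time a linear program whose value lies between $Z_{opt}$ and $(1+\varepsilon')Z_{opt}$. The demands appear only in its objective.*

**Proof** We use the standard passage from dynamic to linear programming (see Martin et al. [17]). Add an initial state whose transitions choose the scale and the top state. Introduce one variable per state. For each transition, require the variable of its state to be at least the weighted credits plus the variables of the children. The least feasible value of the initial variable is the maximum value of a plan.

The demands occur only in the right-hand sides, hence only in the objective of the dual program. Divide that objective by $1-10\varepsilon$. By Lemmas 5 and 6, its optimum lies between $Z_{opt}$ and $\frac{1+2\varepsilon}{1-10\varepsilon}Z_{opt}$. It remains to take $\varepsilon$ small enough. □

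## 6 Conclusion

Triangle and monotonicity inequalities make highway pricing hard to approximate even when trips are fixed, as soon as reservation prices may differ by a factor above 2. For anchored commodities, any fixed limit on through-trip discounts restores both an approximation scheme and linear programs with arbitrarily small gap.

These results are qualitative. The hardness constant is small and was not estimated, so it does not account for the size of the gaps observed in [14]. The exponent of the scheme is too large for direct use. It would be interesting to determine the best approximation ratio for fixed trips, and to test whether plans with few portals give useful bounds in practice.

## Appendix. Proof of Proposition 1

The notation of this appendix is local. The proof follows the composition pattern of Arora et al. [1]. We arrange that every query is a translation of an integer lattice, because translations preserve lexicographic order. Three published results are used.

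**Fact A** (PCP theorem [1]). *There is $\delta_0>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses.*

**Fact B** (proofs of proximity [2, 7]). *There are $\theta>0$ and a polynomial-time algorithm that turns a Boolean circuit with input $z$ into a 3-CNF formula in $z$ and auxiliary variables, with two properties. Every accepted $z$ extends to a satisfying assignment. If $z$ differs from every accepted input in at least $1/24$ of its positions, then every extension violates at least a fraction $\theta$ of the clauses.*

**Fact C** (monotone expanders [4]). *There are constants $d_0$ and $c>0$ such that, for every $m$, one can construct in time polynomial in $m$ strictly increasing partial maps $\psi_1,\dots,\psi_{d_0}$ from $\{1,\dots,m\}$ to itself with $|\bigcup_i\psi_i(A)|\ge(1+c)|A|$ whenever $|A|\le m/2$.*

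In Fact C, any finite number of small values of $m$ is handled by the identity and the shifts by $\pm1$.

### Shift systems

A *shift system* of depth $h$, dimension $D$ and width $w$ has a set of tests $J=J_1\times\dots\times J_h$. Each test has a predicate and a sequence of *queries* $(\ell,s,b)$, where $0\le\ell<h$, $s\in\mathbb Z_{\ge0}^D$ and $1\le b\le w$.

A *labelling* $F$ gives a function $F_\sigma:\mathbb Z^D\to\{0,1\}^w$ for every prefix $\sigma$ of a test with length less than $h$, including the empty prefix. When test $j$ is run at a point $x$, its query $(\ell,s,b)$ reads bit $b$ of $F_\sigma(x+s)$, where $\sigma$ is the prefix of $j$ of length $\ell$.

The system is *solvable* if some labelling passes all tests at all points. It is *$\delta$-unsolvable* if every labelling fails at least a fraction $\delta$ of the tests at the origin. By translating the labelling, the same then holds at every point.

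A 3-CNF formula with $N$ variables is a shift system of depth 1, dimension 0 and width $N$.

**LEMMA 7** *A shift system of width $w\ge16$ whose predicates are clauses on three queries can be transformed in polynomial time into another such system, with the following properties.*

*(i) The depth grows by one, and the dimension by $O(\log w/\log\log w)$.*

*(ii) The new width, the size of $J_{h+1}$ and the new coordinates of the shifts are at most $(\log w)^{O(1)}$.*

*(iii) A solvable system remains solvable, and a $\delta$-unsolvable system becomes $\theta\delta$-unsolvable.*

**Proof** Let $H=\lceil\log_2w\rceil$, $\nu=\lceil\log w/\log H\rceil$ and $d=\nu H$. Let $p$ be a prime between $2d$ and $4d$. Choose distinct vectors $u_1,\dots,u_w$ in $\{1\}\times\{0,\dots,H-1\}^\nu$.

For each word $g\in\{0,1\}^w$, fix a homogeneous polynomial $P_g$ of degree $d$ in $\nu+1$ variables over $\mathbb F_p$ (possibly zero) with $P_g(u_b)=g_b$ for all $b$. It is obtained by interpolating in the last $\nu$ variables and homogenizing with the first. For every $y$, the polynomial $\xi\mapsto P_g(y+\xi u_b)$ has degree at most $d$, and its coefficient of $\xi^d$ is $g_b$.

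Let $E:\mathbb F_p\to\{0,1\}^m$, with $m<2p$, be the Hadamard encoding of the binary representation. Distinct elements have encodings that differ in half of their positions. For $\beta\in\{0,1\}$, let $\mathcal C_\beta$ be the set of words

$$\big(E(f(0)),\dots,E(f(p-1))\big),$$

where $f$ has degree at most $d$ and its coefficient of $\xi^d$ is $\beta$. Two distinct such polynomials agree in at most $d\le p/2$ points. Hence $\mathcal C_0$ and $\mathcal C_1$ are at relative distance at least $1/4$.

For an arbitrary word $z$, let $\operatorname{dec}(z)$ be the index of a nearest of these two sets. Then $z$ is at relative distance at least $1/8$ from the other one.

For a clause $\varphi$, consider the circuit of size $p^{O(1)}$ that accepts $(z_1,z_2,z_3)$ exactly when $z_i\in\mathcal C_{\beta_i}$ for some $(\beta_1,\beta_2,\beta_3)$ satisfying $\varphi$. If the decoded bits violate $\varphi$, then the triple is at relative distance at least $1/24$ from every accepted input. Apply Fact B to this circuit. There are only eight types of clause, so by repeating clauses we may assume that all eight formulas have the same number $L=p^{O(1)}$ of clauses.

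The new system has $J_{h+1}=\{1,\dots,L\}$ and points $(x,y)\in\mathbb Z^D\times\mathbb Z^{\nu+1}$. Let the old test $j$ have queries $(\ell_i,s_i,b_i)$ for $i=1,2,3$. The new test $(j,j')$ is clause $j'$ of the formula for $j$, with its variables read as follows:

- Bit $b$ of block $\xi\in\{0,\dots,p-1\}$ of $z_i$ is the query $(\ell_i,(s_i,\xi u_{b_i}),b)$.
- Auxiliary variable number $b$ is the query $(h,0,b)$.

The new width is the largest of $16$, $m$ and the number of auxiliary variables. This gives (i) and (ii).

Suppose that $F$ passes all old tests everywhere. For prefixes of length less than $h$, set

$$F'_\sigma(x,y)=E\big(P_{F_\sigma(x)}(y\bmod p)\big),$$

padded with zeros. At any point $(x,y)$, the word $z_i$ of test $j$ belongs to $\mathcal C_{\beta_i}$, where $\beta_i$ is the bit read by query $i$ of $j$ at $x$. The circuit accepts, so we may let $F'_j(x,y)$ be a satisfying choice of auxiliary variables. All new tests pass everywhere.

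Conversely, let $F'$ be any new labelling. Define bit $b$ of $F_\sigma(x)$ by applying $\operatorname{dec}$ to the word formed by the first $m$ bits of $F'_\sigma(x,\xi u_b)$ for $\xi=0,\dots,p-1$. At least a fraction $\delta$ of the old tests $j$ fail under $F$ at the origin. For each of them, Fact B shows that at least a fraction $\theta$ of the tests $(j,j')$ fail under $F'$ at the origin. □

**LEMMA 8** *A shift system of dimension $D$ and width $w$ with three queries per test can be transformed in polynomial time into one of dimension $D+w$ and width 1, with the same test set and six queries per test. The new coordinates of the shifts are 0 or 1. Solvability and $\delta$-unsolvability are preserved.*

**Proof** Replace the query $(\ell,s,b)$ by the sum modulo 2 of the queries $(\ell,(s,0),1)$ and $(\ell,(s,\mathbf e_b),1)$, where $\mathbf e_b$ is a unit vector.

If $F$ passes all tests everywhere, then so does

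$$F'_\sigma(x,z)=\sum_bz_b\,F_\sigma(x)_b\bmod2.$$

Conversely, given $F'$, put $F_\sigma(x)_b=F'_\sigma(x,0)+F'_\sigma(x,\mathbf e_b)\bmod2$. The labellings $F$ and $F'$ fail the same tests at the origin. □

### Proof of Proposition 1

Start from a formula of Fact A with $N\ge16$ variables. Apply Lemma 7 twice, which reduces the width to $(\log\log N)^{O(1)}$, and then apply Lemma 8. The resulting system has depth 3, width 1 and polynomially many tests. Its dimension is $D=O(\log N/\log\log N)$, and its shifts have coordinates at most some integer $S=(\log N)^{O(1)}$. It is solvable in the first case of Fact A, and $\delta$-unsolvable in the second, where $\delta=\theta^2\delta_0$.

Let

$$X=\{0,\dots,DS-1\}^D,\qquad X^+=\{0,\dots,DS+S-1\}^D.$$

Then $|X^+|=N^{O(1)}$ and $|X^+|=(1+1/D)^D|X|\le3|X|$.

The ordered system has variables $y(j,x,\ell)$ for $j\in J$, $x\in X^+$ and $\ell\in\{0,1,2\}$, in lexicographic order. The variable $y(j,x,\ell)$ is a copy, private to test $j$, of $F_\sigma(x)$ for the prefix $\sigma$ of $j$ of length $\ell$.

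The first list has one constraint for each $(j,x)\in J\times X$, in lexicographic order. It applies the predicate of $j$, and answers the query $(\ell,s,1)$ by $y(j,x+s,\ell)$. Each position increases along the list, because $j$ is the leading key and the shift is fixed when $j$ is fixed.

The other lists tie the copies together. This is the expander replacement of Papadimitriou and Yannakakis [18], ordered as in the replacement product of Dvir and Wigderson [9]. For each $\ell$, write $j=(\sigma,\omega)$ with $\sigma$ of length $\ell$, and apply Fact C to the ordered set of suffixes $\omega$. For each map $\psi_i$, form the list of equalities

$$y((\sigma,\omega),x,\ell)=y((\sigma,\psi_i(\omega)),x,\ell),$$

over all $\sigma$, all $\omega$ in the domain of $\psi_i$ and all $x\in X^+$, in lexicographic order. Both positions increase, since $\psi_i$ does.

There are $\kappa=1+3d_0$ lists and at most $3\kappa|J||X|$ constraints. If the shift system is solvable, copying a solution satisfies all of them.

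Suppose now that it is $\delta$-unsolvable, and consider an assignment that violates $W$ constraints. For $x\in X^+$, let $F_\sigma(x)$ be a majority value of its copies, and extend $F$ arbitrarily elsewhere. Let $\mu$ be the total number of copies that disagree with $F$. Fact C, applied to each set of disagreeing copies, gives $W\ge c\mu$.

The labelling $F$ fails at least $\delta|J||X|$ of the runs $(j,x)\in J\times X$. Each variable occurs in at most six constraints of the first list, so $W\ge\delta|J||X|-6\mu$. Combining the two bounds,

$$W\ge\frac{c\,\delta}{c+6}\,|J||X|.$$

The proposition follows with $\delta_1=c\delta/(3\kappa(c+6))$. □
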